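# A lower bound on the share of committed players: adaptive learning of threshold strategies in the finitely repeated prisoner's dilemma

Claude

*Autonomous unpublished manuscript*

**Abstract**

Funai (2023) gives conditions under which committed players lead logit learners to an equilibrium, and notes that in 2×2 coordination games the condition agrees with Bayesian equilibrium analysis. We show that learning and equilibrium can be exponentially far apart. Learners with high precision and suitably vanishing weights are matched uniformly in one large population. They choose threshold strategies in a $T$-round prisoner's dilemma in which the gain $g$ from exploiting a cooperator is at most the loss $\ell$ from being exploited. The odds of meeting a committed conditional cooperator are $\kappa$. Odds exponentially small in $T$ suffice for a cooperative equilibrium to exist. Yet, for $\kappa<g$, learning almost surely converges to a logit equilibrium near immediate defection if $\kappa<\ell/(T-1)$, and almost surely fails to converge if $\kappa>\ell/(T-1)$. For small $\kappa$ and long horizons, the number of final rounds of planned defection is, in weighted time average, almost surely close to uniform between 1 and $\ell/\kappa$. In every symmetric equilibrium it is $O(\log(1/\kappa))$. The proofs rest on an almost sure bound on miscoordination that holds for such populations in every finite symmetric game.

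*Keywords:* Adaptive learning; committed players; stochastic fictitious play; finitely repeated prisoner's dilemma; reputation; stochastic approximation

*JEL classification:* C72; C73; D83

## 1 Introduction

Some people never revise their behaviour, and those who do revise it learn partly from meeting them. Funai (2023) models this with logit learners who are sometimes matched with committed players. If such matches are frequent enough, the learners almost surely converge to the logit quantal response equilibrium (LQRE) near the strict Nash equilibrium that the committed players follow. In 2×2 coordination games, the required frequency is exactly the one that eliminates the other action from Bayesian Nash equilibrium.

How far does this extend? We ask (i) whether adding committed players can only help convergence, and (ii) whether a share of them that suffices in equilibrium also roughly suffices under learning. The natural test is the example that motivates Funai's paper but is not analysed there, the finitely repeated prisoner's dilemma. In that game very few committed cooperators transform the equilibrium prediction (Kreps et al., 1982), and experiments suggest that such players exist (Andreoni and Miller, 1993).

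In this paper, we answer both questions negatively. We use Funai's updating and choice rules, with common weights that satisfy a mild regularity condition. The learners form one uniformly matched population, their precision is high, and the population is large relative to the precision. A learner chooses a *depth*, the number of final rounds in which she defects unconditionally. We assume that the gain $g$ from exploiting a cooperator is at most the loss $\ell$ from being exploited, as in every donation game.

Let $T$ be the horizon and $\kappa$ the odds of meeting a committed player. We first determine, apart from boundary cases, when learning converges. If $T-1>\ell/g$, there are three regimes, and each conclusion holds with probability one.

- For $\kappa<\ell/(T-1)$, the process converges to the LQRE near immediate defection.
- For $\ell/(T-1)<\kappa<g$, it does not converge.
- For $\kappa>g$, it converges to an LQRE near a depth below $1+\ell/\kappa$.

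So learners need a committed share of order $1/T$ to sustain cooperation, whereas a cooperative equilibrium exists with a share exponentially small in $T$.

We then describe the middle regime for small $\kappa$ and long horizons. Cooperation repeatedly unravels and restarts. The weighted long-run distribution of the depth is almost surely close to uniform on $\{1,\dots,\lfloor\ell/\kappa\rfloor\}$, although every symmetric equilibrium uses only depths of order $\log(1/\kappa)$.

The difficulty is to obtain probability one. The mean dynamics can have mixed rest points and other recurrent sets that we cannot list. We avoid listing them by a volume argument, which shows that in any finite symmetric game the long-run payoff lost to miscoordination is almost surely at most a constant divided by the precision.

Section 2 presents the model and the results on the prisoner's dilemma. Section 3 treats general symmetric games. Section 4 reviews related work and Section 5 concludes. The proofs are in the appendices.

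## 2 The leading case: the finitely repeated prisoner's dilemma

There are $N$ adaptive players and one committed player. They play a symmetric game with finite action set $S$ and payoff function $\pi$, extended bilinearly to mixed actions. We write $e_a$ for the mixed action concentrated on $a$. The committed player always uses the mixed action $\bar x$.

One match takes place in each period, drawn independently of the past. With probability $\rho\in(0,1)$, it is a uniformly drawn ordered pair of distinct adaptive players. Otherwise a uniformly drawn adaptive player meets the committed player. This extends the matching in Section 2 of Funai (2023) from two adaptive players to $N$. An adaptive player is picked with probability $\theta=(1+\rho)/N$. When picked, she meets another adaptive player with probability $p=2\rho/(1+\rho)$. We call $1-p$ the committed share and put
$$\kappa=\frac{1-p}{p}.$$

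Player $i$ holds assessments $Q_{n,i}\in\mathbb R^S$ in period $n$. Initial assessments are bounded and may differ across players. If she is picked and her opponent chooses $a$, then
$$Q_{n+1,i}=Q_{n,i}+\lambda_n\big(\pi(\cdot,a)-Q_{n,i}\big).$$
Otherwise $Q_{n+1,i}=Q_{n,i}$. Choices are conditionally independent and follow the logit rule with precision $\sigma>0$:
$$x_{n,i}=f(Q_{n,i}),\qquad f_a(Q)=\frac{e^{\sigma Q_a}}{\sum_{a'}e^{\sigma Q_{a'}}}.$$
Let $x_n=N^{-1}\sum_ix_{n,i}$. Two assumptions hold throughout.

**(A1)** The weights $\lambda_n\in(0,1]$ are deterministic, $\sum_n\lambda_n^2<\infty$, and $1/\lambda_{n+1}\le 1/\lambda_n+\theta$ for all large $n$.

**(A2)** $N\ge 2\sigma\|A\|+3$, where $\|A\|$ is the spectral norm of the payoff matrix $A$.

The last part of (A1) says that a player's memory $1/\lambda_n$ grows no faster than her expected number of matches. It implies $\sum_n\lambda_n=\infty$. Examples are the fictitious play weights $\lambda_n=1/(1+\theta n)$, which count experience in expected matches, and $\lambda_n=(n+1)^{-\beta}$ with $1/2<\beta<1$.

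A statement holds *for large $\sigma$* if there is $\bar\sigma$, depending only on $\pi$, $\bar x$, $p$ and any parameters in the statement, such that it holds for all $\sigma>\bar\sigma$, all $N$ and weights satisfying (A1) and (A2), and all bounded initial assessments.

Following Section 3.2 of Funai (2023), define the auxiliary payoff function
$$\pi'(a,a')=p\,\pi(a,a')+(1-p)\,\pi(a,\bar x).$$
Symmetric Nash equilibria under $\pi'$ are the symmetric Bayesian Nash equilibria of the game in which each side is independently committed with probability $1-p$. A symmetric LQRE under $\pi'$ is a fixed point of $\phi(y)=f(\pi'(\cdot,y))$. When $(a,a)$ is a strict equilibrium under $\pi'$, we write $x^a_\sigma$ for the symmetric LQRE that tends to $e_a$ as $\sigma\to\infty$ (see Lemma 3).

Now let each match consist of $T\ge2$ rounds of the game in Figure 1, where
$$0<g\le\ell.$$

*Figure 1: The stage game*

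| | $C$ | $D$ |
|---|---|---|
| $C$ | $1,\ 1$ | $-\ell,\ 1+g$ |
| $D$ | $1+g,\ -\ell$ | $0,\ 0$ |

Players choose among threshold strategies, so $S=\{0,\dots,T\}$. A player with depth $k$ defects in the last $k$ rounds and after any defection by her opponent, and cooperates otherwise. Hence
$$\pi(k,j)=T-\max\{k,j\}+(1+g)\mathbb 1\{k>j\}-\ell\,\mathbb 1\{k<j\}.\tag{1}$$
The committed player has depth 0. Against threshold strategies this is equivalent to tit-for-tat.

We begin with the equilibrium benchmark. It is a version of the usual reputation calculation, included for comparison.

**Proposition 1.** There is $C_0$, depending only on $g$ and $\ell$, such that the following holds whenever $\kappa\le1/2$ and $T\ge C_0\log(1/\kappa)$. Some symmetric Nash equilibrium under $\pi'$ uses only depths at most $C_0\log(1/\kappa)$. If $\kappa>\ell/(T-1)$, every symmetric Nash equilibrium under $\pi'$ has this property.

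*Proof.* See Appendix A. □

In a long game, odds of $e^{-T/(2C_0)}$ therefore support an equilibrium in which everyone cooperates through the first half. Learning requires far more.

**Proposition 2.** In the game (1) with $0<g\le\ell$, each of the following holds almost surely for large $\sigma$.

1. If $\kappa<g$ and $\kappa<\ell/(T-1)$, then $x_{n,i}\to x^T_\sigma$ for every $i$.
2. If $\ell/(T-1)<\kappa<g$, then $x_{n,i}$ does not converge for any $i$.
3. If $\kappa>g$ and $\ell/\kappa$ is not an integer, there is a possibly random depth $k$ with $1\le k<1+\ell/\kappa$ such that $x_{n,i}\to x^k_\sigma$ for every $i$.

*Proof.* See Appendix B. □

For instance, let $g=\ell=1$ and $T\ge3$. Up to logit errors, learners end up defecting from the first round if the committed share is below $1/T$, and only in the last round if it is above $1/2$. In between they never settle.

Compare this with equilibrium when the committed share is $2^{-m}$ and $T\ge2m$. Choosing depth $2j+1$ with probability $2^j/(2^m-1)$, for $0\le j<m$, is then an equilibrium, as equation (7) below shows. With $T=100$ and a committed share of $1/1024$, everyone in this equilibrium cooperates through round 81. Learners almost surely end up near immediate defection.

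The next result shows that the gap remains when all symmetric equilibria are cooperative. Let
$$\mu_n=\frac{\sum_{m<n}\lambda_mx_m}{\sum_{m<n}\lambda_m},$$
and let $U$ be the uniform distribution on $\{1,\dots,\lfloor\ell/\kappa\rfloor\}$.

**Proposition 3.** Let $0<g\le\ell$. There are $\kappa_0>0$ and $C$, depending only on $g$ and $\ell$, with the following property. If $\kappa<\kappa_0$ and $T\ge\ell/\kappa+g+2$, then for large $\sigma$, almost surely,
$$\limsup_n\|\mu_n-U\|_1\le C\kappa\log\frac1\kappa,\qquad \limsup_n\Big|\sum_kk\,\mu_{n,k}-\frac{\ell}{2\kappa}\Big|\le C\log\frac1\kappa .$$

*Proof.* See Appendix C. □

By Propositions 1 and 3, all but a fraction $O(\kappa\log(1/\kappa))$ of long-run play falls on actions that no symmetric equilibrium uses. For $\lambda_n=(n+1)^{-\beta}$ with $1/2<\beta<1$, summation by parts gives the same bounds for ordinary time averages, with $C$ multiplied by $(1+\beta)/(1-\beta)$.

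The intuition is as follows. In a mixed equilibrium, cooperating longer pays against the committed player and also against adaptive opponents with small depths. This multiplies the committed player's influence geometrically. Learners lose the multiplier because they almost always use a common depth $k$. When $\kappa<g$, they eventually move together to $k+1$. A return to depth 1 costs $\ell$ against an adaptive opponent and gains $k-1$ against the committed one, so it pays only once $\kappa(k-1)>\ell$.

## 3 Generalisation

### 3.1 Finite symmetric games

Now let $\pi$ and $\bar x$ be arbitrary. For a mixed action $x$, define
$$\Gamma(x)=\sum_ax_a\pi(a,a)-\pi(x,x).\tag{2}$$
This is the payoff lost to miscoordination: what a member of a population playing $x$ would gain on average if her opponent always chose the same action as she did.

Put $\alpha_n=\theta\lambda_n$ and $t_n=\sum_{m<n}\alpha_m$. From any mixed action $b_0$, define the average of past play by $b_{n+1}=b_n+\alpha_n(x_n-b_n)$.

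**Proposition 4.** In every finite symmetric game and for every $\sigma>0$, under (A1) and (A2), almost surely $x_{n,i}-\phi(b_n)\to0$ for every $i$, and
$$\limsup_n\frac1{t_n}\sum_{m<n}\alpha_m\Gamma(x_m)\le\frac{|S|-1}{p\sigma}.\tag{3}$$

*Proof.* See Appendix D. □

The first assertion gives
$$b_{n+1}=b_n+\alpha_n\big(\phi(b_n)-b_n+o(1)\big).\tag{4}$$
The vector field $\phi(b)-b$ has divergence $p\sigma\Gamma(\phi(b))-(|S|-1)$ on the simplex. So (3) says that, almost surely, the mean dynamics do not expand volume on average along the realised path. The bound can hold with equality. In the 2×2 game with identity payoff matrix, uniform $\bar x$ and $p\sigma=2$, (4) gives convergence to the uniform mixture, and both sides of (3) equal $1/2$.

### 3.2 When miscoordination is never beneficial

Suppose that
$$\pi(a,a)+\pi(a',a')\ge\pi(a,a')+\pi(a',a)\quad\text{for all }a,a'.\tag{5}$$
Then $\Gamma\ge0$, because $2\Gamma(x)$ is the difference between the two sides of (5) averaged with weights $x_ax_{a'}$. By Proposition 4, $\Gamma$ is then small most of the time when $\sigma$ is large.

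**Definition 1.** A *best-response path* consists of a measurable mixed action $x(t)$, $t\in\mathbb R$, and its average $b(t)=\int_{-\infty}^te^{s-t}x(s)\,ds$, such that $x(t)$ is a best reply to $b(t)$ under $\pi'$ for almost all $t$. It is *admissible* if $\Gamma(x(t))=0$ for almost all $t$.

For nonempty $J\subset S$, let $M_J(t)=\max_{a\in J}\pi'(a,b(t))$, and let $M=M_S$.

**Lemma 1.** On a best-response path, for almost all $t$, we have $\dot M_J+M_J=\pi'(a,x(t))$ for every $a\in J$ attaining $M_J(t)$. On an admissible path, $M(t)=\sum_ab_a(t)\pi'(a,a)$ for all $t$.

*Proof.* See Appendix E. □

Let $\hat b$ be the piecewise linear function with $\hat b(t_n)=b_n$.

**Lemma 2.** Assume (5), and let $L,\eta>0$. Call $s\ge0$ *good* if some admissible path satisfies $\max_{0\le u\le L}\|\hat b(s+u)-b(u)\|_1<\eta$. For large $\sigma$, the set of good times almost surely has lower density at least $1-\eta$.

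*Proof.* See Appendix F. □

**Lemma 3.** Let $(a,a)$ be a strict equilibrium under $\pi'$. There is $\eta_a>0$ such that, for large $\sigma$, exactly one symmetric LQRE $x^a_\sigma$ under $\pi'$ satisfies $\|x^a_\sigma-e_a\|_1\le\eta_a$. It tends to $e_a$ as $\sigma\to\infty$. Almost surely, if $\liminf_n\|b_n-e_a\|_1\le\eta_a$, then $x_{n,i}\to x^a_\sigma$ for every $i$.

*Proof.* See Appendix G. □

These lemmas reduce Propositions 2 and 3 to the study of admissible paths. They also give a general convergence criterion.

**Proposition 5.** Assume (5). Let $(s,s)$ be a strict equilibrium under $\pi$, and let $\bar x=e_s$. If
$$p\,\big(\pi(a,a)-\pi(s,a)\big)<(1-p)\big(\pi(s,s)-\pi(a,s)\big)\quad\text{for all }a\ne s,$$
then for large $\sigma$, almost surely $x_{n,i}\to x^s_\sigma$ for every $i$.

*Proof.* See Appendix H. □

This is Funai's 2×2 condition applied separately to each pair $\{s,a\}$. In our setting, and under (5), the factor $|S|-1$ in Funai's Propositions 4 and 7 is thus unnecessary.

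## 4 Literature Review

The learning model and the auxiliary game are due to Funai (2023). That paper's almost sure results come from a contraction argument, which allows player-specific weights and general matching between two types but requires a unique rest point. Proposition 2 covers cases with several rest points and cases with no convergence. Sandholm (2012) studies committed agents under imitation. Fudenberg and Takahashi (2011) show that private beliefs in stochastic fictitious play become homogeneous in a large population, and Step 1 of Appendix D is a quantitative form of their argument.

The equilibrium theory of committed cooperators is due to Kreps et al. (1982). The geometric growth behind Proposition 1 is familiar from Kreps and Wilson (1982). Threshold strategies and their unravelling are documented by Selten and Stoecker (1986) and Embrey et al. (2018).

The idea that unravelling can alternate with renewed cooperation is not new. Cressman (1996) obtains defection under the unperturbed replicator dynamics. With perturbations, Ponti (2000) finds cycles in the centipede game, and Lindgren and Verendel (2013) find recurring cooperation in the finitely repeated prisoner's dilemma. Sandholm et al. (2019) obtain cooperation and cycles in the centipede game under payoff sampling. These papers concern deterministic dynamics. To our knowledge, the exact thresholds on the committed share, the uniform law, and their validity with probability one are new.

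Hopkins (1999) relates the stability of mixed equilibria to definiteness of the payoff matrix. Benaïm et al. (2009) study the cycles that can replace unstable equilibria. The use of the maximal payoff in Lemma 1 goes back to Gaunersdorfer and Hofbauer (1995) and Hofbauer (1995).

Existing almost sure non-convergence theorems exclude linearly unstable points and repelling normally hyperbolic sets (Pemantle, 1990; Benaïm, 1999; Benaïm and Faure, 2012). Proposition 4 needs no information about the invariant sets. It is an analogue, for a learning process with vanishing steps and private histories, of the nonnegativity of entropy production (Ruelle, 1996). Its exponential weight is modelled on integral fluctuation theorems (Seifert, 2005).

## 5 Conclusion

In the setting studied here, adding committed players can destroy convergence, and learners need exponentially more of them than equilibrium analysis suggests. Odds of $\ell/(T-1)$ are the exact boundary for collapse into defection in long games. Convergence to cooperation needs odds of at least $g$, however long the game is.

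Our proofs use threshold strategies, the inequality $g\le\ell$, and a single population that is large relative to the precision. Proposition 4 remains valid when $g>\ell$, but $\Gamma$ can then be negative and our proof of Lemma 2 fails. We leave open that case, small populations, matching between two types, and the boundary values of $\kappa$.

## Appendix A Proof of Proposition 1

The notation introduced here is also used in Appendices B and C. By (1), $\pi(1,j)\ge\pi(0,j)$ for all $j$, strictly for $j=0$. So depth 0 is strictly dominated under $\pi'$, and we discard it.

Put $h=1+g+\ell$. For $k,j\ge1$, the payoff $\pi'(k,j)/p$ differs by a function of $j$ alone from
$$v(k,j)=-\kappa(k-1)+\begin{cases}0,&k<j,\\ \ell,&k=j,\\ h-(k-j),&k>j.\end{cases}$$
For a distribution $b$ on $\{1,\dots,T\}$, write
$$q_k=v(k,b),\qquad B_k=\sum_{j\le k}b_j,\qquad F_k=\sum_{j<k}(k-j)b_j.$$
Then $F_{k+1}-F_k=B_k$, $q_1=\ell b_1\ge0$, and
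$$q_k=hB_{k-1}+\ell b_k-F_k-\kappa(k-1),\tag{6}$$
$$q_{k+1}-q_k=\ell b_{k+1}+gb_k-B_{k-1}-\kappa.\tag{7}$$
In particular,
$$gb_k\le B_{k-1}+\kappa\quad\text{whenever }k<T\text{ is a best reply to }b.\tag{8}$$

Let $b$ be a symmetric equilibrium, and let $k$ be in its support with $2\le k<T$. Put $\tilde F_j=F_j+\kappa(j-1)$ and $H=h+\ell/g$. For $j\le k$, let $j'$ be the smallest support point with $j'\ge j$, so that $B_{j'-1}=B_{j-1}$. Since $q_{j'}\ge q_1\ge0$, (6) and (8) give
$$\tilde F_j\le\tilde F_{j'}\le hB_{j'-1}+\ell b_{j'}\le H(B_{j-1}+\kappa)\le H(\tilde F_{j+1}-\tilde F_j).$$
Also $\tilde F_2\ge\kappa$, and $q_k\ge0$ gives $\tilde F_k\le h$. Therefore
$$k\le k^*:=2+\frac{\log(h/\kappa)}{\log(1+1/H)}.$$
Choose $C_0$ so that $C_0\log(1/\kappa)\ge k^*+h$ for all $\kappa\le1/2$.

Suppose that $\kappa(T-1)>\ell$ and that $T$ is in the support. Then $q_T\ge0$ forces $\sum_{j<T}(h-T+j)b_j>0$, so some support point $j<T$ exceeds $T-h$. This gives $T<k^*+h$, contrary to assumption. The second assertion follows.

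For the first, take a symmetric equilibrium for a horizon $T'\ge T$ with $\kappa(T'-1)>\ell$. It uses only depths at most $k^*$. Since $v$ does not depend on the horizon, it is also an equilibrium for horizon $T$.

## Appendix B Proof of Proposition 2

This appendix and the next use Proposition 4 and Lemmas 1–3, whose proofs do not depend on them. Lemma 1 remains true with $v$ in place of $\pi'$, and we now define $M$ and $M_J$ using $v$.

For $k\ne j$, the two sides of (5) differ by $|k-j|-1+\ell-g\ge0$, so (5) holds. Moreover, $\Gamma(x)=0$ only if $x$ is pure, or if $g=\ell$ and $x$ is supported on two adjacent depths $k,k+1$. In the second case, (7) gives $v(k+1,x)-v(k,x)=g-\kappa\neq0$. By Lemma 1, this can occur only at a null set of times. Hence on every admissible path $x(t)=e_{k(t)}$ for some depth $k(t)$. Statements about $k(t)$ are understood to hold for almost all $t$.

From the definition of $v$,
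$$v(k,k)-v(j,k)=\begin{cases}\ell-\kappa(k-j),&j<k,\\ (1+\kappa)(j-k-c),&j>k,\end{cases}\qquad c:=\frac{1+g}{1+\kappa}.\tag{9}$$
As $\kappa\ne g$, the profile $(k,k)$ is an equilibrium under $\pi'$ exactly when $\kappa(k-1)\le\ell$ and either $k=T$ or $\kappa>g$. Such an equilibrium is strict if $\kappa(k-1)<\ell$.

Fix an admissible path, and put $\bar k(t)=\sum_kkb_k(t)$ and $G_J=M-M_J\ge0$. Lemma 1 gives
$$M=\ell-\kappa(\bar k-1),\tag{10}$$
$$\dot G_J+G_J=v(k(t),k(t))-v(j,k(t)),\tag{11}$$
where $j\in J$ is any depth attaining $M_J$. The right side of (11) is zero when $k(t)\in J$.

Take $J=\{k,\dots,T\}$. When $k(t)<k$, the right side of (11) is at least $(1+\kappa)(k-k(t)-c)$ by (9). Since $G_J$ is bounded, integration from $-\infty$ gives
$$G_J\ge(1+\kappa)\sum_{j<k}(k-j-c)b_j=(1+\kappa)(F_k-cB_{k-1}).$$
Consequently,
$$F_k\le cB_{k-1}\quad\text{whenever some depth }j\ge k\text{ is a best reply to }b(t).\tag{12}$$

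*Part 1.* Let $k_0$ be the smallest depth played on a set of positive measure, and suppose $k_0<T$. Consider a time at which $k_0$ is a best reply. Since $B_{k_0-1}=0$, (8) gives $b_{k_0}\le\kappa/g<1$. By (6) and (10), the equality $q_{k_0}=M$ becomes
$$\ell(1-b_{k_0})=\kappa(\bar k-k_0).$$
The right side is at most $\kappa(T-1)(1-b_{k_0})$, which contradicts $\kappa(T-1)<\ell$. So every admissible path has $b\equiv e_T$. The equilibrium $(T,T)$ is strict, and Lemmas 2 and 3 give the result.

*Part 2.* Suppose $x_{n,i}\to x$ on a sample path where the conclusions of Proposition 4 hold. Then $x_n\to x$ and $b_n\to x$, so $x=\phi(x)$ and $\Gamma(x)\le T/(p\sigma)$. If such points $x$ existed along a sequence $\sigma\to\infty$, any limit point would be a symmetric Nash equilibrium under $\pi'$ with $\Gamma=0$. It would define a constant admissible path, and so would be pure. But there is no symmetric pure equilibrium when $\ell/(T-1)<\kappa<g$.

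*Part 3.* Here $c<1$. Since $F_k\ge B_{k-1}$, (12) shows that $B_{k-1}=0$ whenever $k$ is a best reply. Also $b_{k(t)}(t)>0$ for almost all $t$. Thus $k(t)$ is the smallest element of the support of $b(t)$. This support can only grow, so $k(t)$ is nonincreasing.

Within $[0,L]$, some depth $k$ is therefore played throughout an interval of length $L/T$. At the end of that interval, $k$ is a best reply and $\|b-e_k\|_1\le2e^{-L/T}$. For $L$ large enough, independently of the path, this forces $(k,k)$ to be an equilibrium. It is strict, with $k<1+\ell/\kappa$, because $\ell/\kappa$ is not an integer.

Choose $L$ and $\eta<1$ so that also $2e^{-L/T}+\eta\le\eta_k$ for every strict equilibrium $(k,k)$. By Lemma 2, almost surely $\liminf_n\|b_n-e_k\|_1\le\eta_k$ for one of these finitely many $k$. Lemma 3 completes the proof.

## Appendix C Proof of Proposition 3

Put $D=\ell/\kappa$ and $\Lambda=\log(1/\kappa)$. Constants, including those in $O(\cdot)$, depend only on $g$ and $\ell$. We take $\kappa$ small, and in particular $\kappa\le g/2$. Then $1<c<1+g$. The number
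$$\tau=\log\frac{1+g}{g-\kappa}$$
lies between two positive constants and satisfies $e^{-\tau}=1-1/c$. Steps 1 to 5 concern an arbitrary admissible path.

*Step 1: a ceiling.* Since $M\ge q_1\ge0$, (10) gives $\bar k\le D+1$. By (12), any best reply $k$ satisfies $k-\bar k\le F_k\le c$. Hence
$$k(t)\le D+1+c<T.$$

*Step 2: a speed limit.* Let $k$ be a best reply. For $2\le j\le k$, (12) reads $F_j\le c(F_j-F_{j-1})$, that is, $F_{j-1}\le e^{-\tau}F_j$. Since $F_k\le c$ and $B_j\le F_{j+1}$, we obtain $B_j\le ce^{-\tau(k-j-1)}$ for $j<k$. The same bound is trivial for $j\ge k$. As $B_j(t+u)\ge e^{-u}B_j(t)$ for $u\ge0$, it follows that
$$k(t+u)\le j+1+\frac{u+\log(c/B_j(t))}{\tau}\quad\text{if }B_j(t)>0.\tag{13}$$

*Step 3: unravelling.* Suppose that, on an interval $I$, all depths played lie in a set $W$ of diameter less than $D$. We claim that $k(t)$ is nondecreasing on $I$, and that each depth is played there for a time at most $\tau$.

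Fix $k\in W$ and let $J=\{j\in W:j\le k\}$. By (9) and (11), on $I$ the derivative of $e^tG_J$ is zero when $k(t)\le k$ and positive when $k(t)>k$. Once depths above $k$ have been played for a positive time in $I$, we thus have $G_J>0$ for the rest of $I$, and no depth in $J$ is played again. This proves monotonicity.

Next, any best reply $k$ is below $T$. So (8) and $B_{k-1}\le1-b_k$ give $b_k\le1/c=1-e^{-\tau}$. After $k$ has been played throughout an interval of length $u$, we have $b_k\ge1-e^{-u}$. Hence $u\le\tau$.

*Step 4: restarts.* Let $K=\lceil g\rceil+1$, so that $K>c$. Call $t$ a *restart* if $B_K(t)\ge\kappa/h$. Restarts form a closed set. Let $I$ be an interval with right endpoint $t'$ that contains no restart. We claim that $k(t)>K$ for $t\in I$ with $t<t'-\tau$.

On $I$, (6) gives $q_k\le hB_K-\kappa<0\le q_1$ for $2\le k\le K$, so these depths are not played. Take $J=\{K+1,\dots,T\}$. By (9) and (11), the derivative of $e^tG_J$ is zero when $k(t)>K$ and positive when $k(t)=1$. Once depth 1 has been played for a positive time in $I$, it is therefore played until $t'$. By Step 3 this lasts at most $\tau$, which proves the claim.

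The depths from $K+1$ to $D+1+c$ form a set of diameter less than $D$. Step 3 now shows that $I$ has length $O(D)$.

*Step 5: cycles.* Let $s_0$ be a restart. By (13) with $j=K$, there is a constant $C_1$ such that
$$k(s_0+u)\le u/\tau+C_1\Lambda\qquad(u\ge0).$$
Put $u_0=\tau(D-C_1\Lambda)$. For small $\kappa$ we have $u_0/\tau-1>K$. On $[s_0,s_0+u_0]$ all depths lie in $\{1,\dots,\lfloor D\rfloor\}$, so Step 3 applies. It gives $k(s_0+u)\ge u/\tau$ for $0\le u\le u_0$. Since each depth is played for a time at most $\tau$, it also gives
$$\Big\|\int_{s_0}^{s_0+u_0}x(t)\,dt-\tau\lfloor D\rfloor U\Big\|_1=\tau\lfloor D\rfloor-u_0=O(\Lambda).\tag{14}$$

Let $s_1$ be the first restart at or after $s_0+u_0$, and consider $I=[s_0+u_0-\tau,\ s_1-\tau)$. Before time $s_0+u_0$, the depths played in $I$ are at least $u_0/\tau-1>K$. After that time, they exceed $K$ by Step 4. So Step 3 applies to $I$, and by monotonicity all depths played in $I$ lie between $D-C_1\Lambda-1$ and $D+1+c$. There are $O(\Lambda)$ such depths, and hence $s_1-s_0-u_0=O(\Lambda)$.

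Together with (14), this shows that $[s_0,s_1]$ has length $\tau D+O(\Lambda)$ and that the average of $x$ over it is within $O(\kappa\Lambda)$ of $U$. The argument can be repeated from $s_1$.

Put $L=D^2$. By Step 4, $[0,L]$ is a union of such cycles and two end pieces of length $O(D)$. Since $\dot b=x-b$, the averages of $b$ and $x$ over $[0,L]$ differ by at most $2/L$. Therefore
$$\Big\|\frac1L\int_0^Lb\,dt-U\Big\|_1=O(\kappa\Lambda),\qquad \frac1L\int_0^L\bar k\,dt=\frac D2+O(\Lambda).\tag{15}$$
The second estimate follows from the first because, by Step 1, only depths $O(D)$ carry mass.

*Step 6: the learning process.* By the recursion defining $b_n$ and Fubini's theorem,
$$\mu_n=\frac1{t_n}\int_0^{t_n}\Big(\frac1L\int_0^L\hat b(s+u)\,du\Big)ds+o(1).$$
Apply Lemma 2 with $\eta=\kappa/T$. At good times, the inner average is within $\eta$ of a distribution satisfying (15). The remaining times have upper density at most $\eta$. Asymptotically, the estimates (15) thus hold for $\mu_n$ with additional errors at most $3\eta$ and $3\eta T$, respectively. Both are at most $3\kappa$.

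## Appendix D Proof of Proposition 4

Subtract from each column of $A$, and from each assessment vector, its mean. This preserves the updating rule, the choice probabilities, $\phi$ and $\Gamma$, and does not increase $\|A\|$. We may thus work in the space $\mathcal V$ of vectors with zero sum, which has dimension $d=|S|-1$. The case $d=0$ is trivial. Let $\mathcal Q\subset\mathcal V$ be a closed ball of positive radius containing the columns of $A$ and all possible initial assessments. Assessments never leave $\mathcal Q$.

We write $|\cdot|$ for the Euclidean norm and $\mathcal F_n$ for the history before period $n$. Here constants may depend on all parameters of the model, but not on $n$. The map $f$ has bounded second derivatives. Its Jacobian is $\sigma(\operatorname{diag}f-ff^\top)$, so it is $\sigma$-Lipschitz.

We use the following fact. If $u_n,r_n\ge0$ and $\sum_nr_n<\infty$, then
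$$u_{n+1}\le(1-\tfrac32\alpha_n)u_n+\alpha_nr_n\ \text{ for all large }n\quad\Longrightarrow\quad\sum_nu_n<\infty.\tag{16}$$
Indeed, (A1) gives $1/\alpha_{n+1}\le(1+\alpha_n)/\alpha_n$. Hence $u_{n+1}/\alpha_{n+1}\le u_n/\alpha_n-u_n/2+2r_n$ for large $n$, and we sum over $n$.

*Step 1: assessments become homogeneous.* Let $X_n$ be a bounded adapted process whose increments $\zeta_n=X_{n+1}-X_n$ satisfy
$$|\zeta_n|\le C\alpha_n,\qquad\langle X_n,\mathbb E[\zeta_n\mid\mathcal F_n]\rangle\le-\tfrac12\alpha_n|X_n|^2.\tag{17}$$
Expanding $|X_n+\zeta_n|^4$ and using Young's inequality gives
$$\begin{aligned}\mathbb E|X_{n+1}|^4&\le(1-2\alpha_n)\mathbb E|X_n|^4+C'\big(\alpha_n^2\mathbb E|X_n|^2+\alpha_n^4\big)\\&\le(1-\tfrac32\alpha_n)\mathbb E|X_n|^4+C''\alpha_n^3.\end{aligned}$$
By (16), $\sum_n\mathbb E|X_n|^4<\infty$, and so $X_n\to0$ almost surely.

The updating rule gives
$$\mathbb E[Q_{n+1,i}-Q_{n,i}\mid\mathcal F_n]=\alpha_n\Big(\frac p{N-1}\sum_{j\ne i}Ax_{n,j}+(1-p)A\bar x-Q_{n,i}\Big).$$
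For $X_n=Q_{n,i}-Q_{n,j}$, the expected increment is
$$\alpha_n\Big(\frac p{N-1}A(x_{n,j}-x_{n,i})-X_n\Big),$$
so (17) holds by (A2). Thus $\delta_n=\max_{i,j}|Q_{n,i}-Q_{n,j}|$ satisfies $\sum_n\mathbb E\delta_n^4<\infty$.

Let $\bar Q_n=N^{-1}\sum_iQ_{n,i}$. For $X_n=\bar Q_n-\pi'(\cdot,b_n)$, the expected increment is $-\alpha_nX_n$, so (17) holds again. Together these facts show that $x_{n,i}-\phi(b_n)\to0$ almost surely.

*Step 2: an outside observer.* The *record* $\xi_n$ of period $n$ is the ordered pair of actions if two adaptive players meet, and the committed player's action otherwise. Let $|\xi|\in\{1,2\}$ be the length of a record. Define
$$\Phi_{n,\xi}(R)=R+\frac{\lambda_n}N\sum_{a\in\xi}(Ae_a-R),$$
where the sum counts multiplicity. Since $N\ge3$, this is an affine bijection of $\mathcal V$. It maps $\mathcal Q$ into itself and has Jacobian determinant $(1-\lambda_n|\xi|/N)^d$.

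On an enlarged probability space, let $R_0$ be uniform on $\mathcal Q$ and independent of the learning process, and include it in every $\mathcal F_n$. Put $R_{n+1}=\Phi_{n,\xi_n}(R_n)$. The error $E_n=\bar Q_n-R_n$ satisfies
$$E_{n+1}-E_n=-\frac{\lambda_n}N\sum_{i\text{ picked}}(Q_{n,i}-R_n).$$
This increment has conditional mean $-\alpha_nE_n$ and norm at most $C\alpha_n(|E_n|+\delta_n)$. Hence
$$\mathbb E|E_{n+1}|^2\le(1-2\alpha_n+C'\alpha_n^2)\mathbb E|E_n|^2+C'\alpha_n(\alpha_n^2+\mathbb E\delta_n^4).$$
By (16), $\sum_n\mathbb E|E_n|^2<\infty$. So $\chi_n=\delta_n^2+|E_n|$ satisfies $\sum_n\mathbb E\chi_n^2<\infty$.

*Step 3: the observer's forecasts.* If all assessments were equal to $R$, the record would have the law
$$P(a,a'\mid R)=\rho f_a(R)f_{a'}(R),\qquad P(a\mid R)=(1-\rho)\bar x_a.$$
We discard records of probability zero. The true law $P_n$ of $\xi_n$ given $\mathcal F_n$ agrees with this on records of length one, and
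$$P_n(a,a')=\frac\rho{N(N-1)}\sum_{i\ne j}f_a(Q_{n,i})f_{a'}(Q_{n,j}).$$
Expand around $\bar Q_n$. The linear terms cancel because $\sum_i(Q_{n,i}-\bar Q_n)=0$. Thus
$$|P_n(\xi)-P(\xi\mid R_n)|\le C\chi_n.$$
Both laws are bounded away from zero. Consequently,
$$Y_n=\log\frac{P(\xi_n\mid R_n)}{P_n(\xi_n)}$$
satisfies $|Y_n|\le C\chi_n$. Its conditional mean is minus a relative entropy, so $|\mathbb E[Y_n\mid\mathcal F_n]|\le C\chi_n^2$. By the convergence theorem for $L^2$-bounded martingales, $\sum_nY_n$ converges almost surely.

*Step 4: a volume inequality.* Define
$$Z_n(R)=\sum_\xi P\big(\xi\mid\Phi_{n,\xi}^{-1}(R)\big)\Big(1-\frac{\lambda_n|\xi|}N\Big)^{-d}>0.$$
For every measurable $\psi\ge0$ on $\mathcal Q$, a change of variables in each term gives
$$\int_{\mathcal Q}\sum_\xi P(\xi\mid R)\,\frac{\psi(\Phi_{n,\xi}(R))}{Z_n(\Phi_{n,\xi}(R))}\,dR\le\int_{\mathcal Q}\psi(R)\,dR,\tag{18}$$
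because $\Phi_{n,\xi}(\mathcal Q)\subset\mathcal Q$. Put
$$W_n=\prod_{m<n}\frac{e^{Y_m}}{Z_m(R_{m+1})}.$$
Then $\mathbb E[W_{n+1}\psi(R_{n+1})\mid\mathcal F_n]$ equals $W_n$ times the integrand on the left of (18), evaluated at $R_n$. Since $R_0$ is uniform, induction gives
$$\mathbb E[W_n\psi(R_n)]\le\frac1{\operatorname{vol}\mathcal Q}\int_{\mathcal Q}\psi(R)\,dR$$
for all $n$ and $\psi$. In particular, $\mathbb EW_n\le1$.

*Step 5: conclusion.* We expand $Z_n$ to first order, uniformly on $\mathcal Q$. Since $\sum_\xi P(\xi\mid R)|\xi|=1+\rho$, the determinants contribute $d\alpha_n$. The shift from $R$ to $\Phi_{n,\xi}^{-1}(R)$ contributes
$$-\frac{\rho\lambda_n}N\sum_{a,a'}\nabla(f_af_{a'})\cdot(Ae_a+Ae_{a'}-2R)=-p\alpha_n\sum_a\nabla f_a\cdot Ae_a,$$
where we used $\sum_af_a=1$ and $2\rho\lambda_n/N=p\alpha_n$. Finally, $\nabla f_a\cdot Ae_a=\sigma f_a\big(\pi(a,a)-\pi(f,a)\big)$, and these terms sum to $\sigma\Gamma(f)$. Therefore
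$$\log Z_n(R)=\alpha_n\big(d-p\sigma\Gamma(f(R))\big)+O(\alpha_n^2).$$

Almost surely, $f(R_{m+1})-x_m\to0$ and $\sum_mY_m$ converges. Hence
$$\log W_n=\sum_{m<n}\alpha_m\big(p\sigma\Gamma(x_m)-d\big)+o(t_n).\tag{19}$$
Let $n_j$ be the first $n$ with $t_n\ge j$. Markov's inequality gives $\mathbb P(\log W_{n_j}>\sqrt j)\le e^{-\sqrt j}$. By the Borel–Cantelli lemma, almost surely $\log W_{n_j}\le\sqrt j$ for all large $j$. The sum in (19) changes by a bounded amount between $n_j$ and $n_{j+1}$. Dividing by $t_n$ proves (3).

## Appendix E Proof of Lemma 1

The functions $M_J$ and $\pi'(a,b(\cdot))$ are Lipschitz. Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Since $\dot b=x-b$, the first assertion follows.

Taking $J=S$ and averaging over $a$ with weights $x_a(t)$ gives, on any best-response path,
$$\dot M+M=\pi'(x,x)\quad\text{almost everywhere}.\tag{20}$$
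By the definition of $\pi'$,
$$\pi'(x,x)=\sum_ax_a\pi'(a,a)-p\,\Gamma(x).\tag{21}$$
On an admissible path the last term vanishes. As $M$ is bounded, integrating (20) from $-\infty$ gives the second assertion.

## Appendix F Proof of Lemma 2

We first show that some integer $m\ge L$ has the following property. If $\sigma\ge m$, and $y$ solves $\dot y=\phi(y)-y$ in the simplex on $[-m,m]$ with
$$\int_{-m}^m\Gamma(\phi(y))\,dt\le\frac2m,\tag{22}$$
then $y$ is within $\eta/2$ of an admissible path, uniformly on $[0,L]$.

Otherwise, take a counterexample $y_m$ with precision $\sigma_m\ge m$ for each $m$, and put $z_m=\dot y_m+y_m$. Along a subsequence, $y_m\to b$ locally uniformly and $z_m\to x$ weakly in $L^2$ on bounded intervals. The limits take values in the simplex and satisfy $\dot b=x-b$ on $\mathbb R$. Where $a$ is not a best reply to $b(t)$, we have $z_{m,a}(t)\to0$, so $x_a=0$ almost everywhere on that set. Hence $(x,b)$ is a best-response path.

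To see that it is admissible, put
$$V_m=\frac1{\sigma_m}\log\sum_ae^{\sigma_m\pi'(a,y_m)},\qquad\text{so that}\qquad\dot V_m=\pi'(z_m,z_m)-\pi'(z_m,y_m).$$
Both $V_m$ and $\pi'(z_m,y_m)$ are within $(\log|S|)/\sigma_m$ of $\max_a\pi'(a,y_m)$, so both converge locally uniformly to $M$. For each bounded interval $I$, (20) then gives
$$\int_I\pi'(z_m,z_m)\,dt\longrightarrow\int_I(\dot M+M)\,dt=\int_I\pi'(x,x)\,dt.$$
The sum in (21) is linear in $x$ and so passes to the weak limit. It follows that $\int_I\Gamma(x)\,dt=\lim_m\int_I\Gamma(z_m)\,dt=0$. Since $\Gamma\ge0$, the path is admissible, which contradicts the choice of the $y_m$.

Fix $m$ with this property, and let $\sigma>\max\{m,\ 2m^2|S|/(p\eta)\}$. Put $\hat x(t)=x_n$ for $t\in[t_n,t_{n+1})$, and let
$$\gamma(s)=\int_{s-m}^{s+m}\Gamma(\hat x(t))\,dt\qquad(s\ge m).$$
By (3) and Fubini's theorem, the upper time average of $\gamma$ is almost surely at most $2m|S|/(p\sigma)$. Since $\gamma\ge0$, the set where $\gamma>1/m$ has upper density at most $\eta$.

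Let $y$ solve $\dot y=\phi(y)-y$ with $y(-m)=\hat b(s-m)$. By Proposition 4, (4) and Gronwall's inequality, $\hat b(s+\cdot)-y$ and $\hat x(s+\cdot)-\phi(y)$ tend to zero uniformly on $[-m,m]$ as $s\to\infty$. For every large $s$ with $\gamma(s)\le1/m$, the solution $y$ therefore satisfies (22), and $s$ is good.

## Appendix G Proof of Lemma 3

Choose $\eta_a$ so that $a$ is the unique best reply under $\pi'$ throughout the compact set $\mathcal U$ of mixed actions $y$ with $\|y-e_a\|_1\le4\eta_a$. On $\mathcal U$, the logit probabilities of the other actions are exponentially small in $\sigma$. Hence $\phi\to e_a$ and its derivative tends to zero, uniformly on $\mathcal U$, as $\sigma\to\infty$.

For large $\sigma$, the map $\phi$ is thus a contraction of $\mathcal U$ with factor $1/2$ in $\|\cdot\|_1$, and its values lie within $\eta_a$ of $e_a$. Its unique fixed point $x^a_\sigma$ in $\mathcal U$ tends to $e_a$.

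The ball of radius $3\eta_a$ about $x^a_\sigma$ in the simplex lies in $\mathcal U$. While $b_n$ is in this ball, (4) gives
$$\|b_{n+1}-x^a_\sigma\|_1\le(1-\alpha_n/2)\|b_n-x^a_\sigma\|_1+o(\alpha_n).$$
If $\liminf_n\|b_n-e_a\|_1\le\eta_a$, then $b_n$ enters the ball at arbitrarily late times. After a sufficiently late entry it cannot leave. As $\sum_n\alpha_n=\infty$, we get $b_n\to x^a_\sigma$, and Proposition 4 gives $x_{n,i}\to x^a_\sigma$.

## Appendix H Proof of Proposition 5

Since $\pi'(\cdot,s)=\pi(\cdot,s)$, the profile $(s,s)$ is a strict equilibrium under $\pi'$. The hypothesis says that $\pi'(a,a)<\pi'(s,a)$ for all $a\ne s$. On an admissible path, Lemma 1 gives
$$0\le M-\pi'(s,b)=\sum_{a\ne s}b_a\big(\pi'(a,a)-\pi'(s,a)\big),$$
so $b\equiv e_s$. Lemmas 2 and 3 complete the proof.
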